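\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bbeta}{{\bm\beta}}
\newcommand{\bomega}{{\bm\omega}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cL}{{\cal L}}
\newcommand{\cM}{{\cal M}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\gn}[1]{|\!|\!|#1|\!|\!|_{\bbeta}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}

\title{Least-Squares ReLU Neural Network Method for Linear Advection-Reaction Equation:\\ Sharp Convergence Rates for Two and Three Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

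\begin{document}
\maketitle

\begin{abstract}
This paper determines the convergence rates of the least-squares ReLU neural network (LSNN) method for linear advection-reaction problems in $\R^d$ with a piece-wise smooth, discontinuous solution. The velocity field and the jump may be variable, and the interface may be curved. With $N$ parameters, the error in the graph norm is $O(N^{-1/2})$ for three-layer networks in every dimension. For two-layer networks it is $O(N^{-1/(2d)})$, and it improves to $O(N^{-1})$ when the interface is flat. All three rates are sharp. The lower bounds concern individual solutions, lose no logarithmic factor, and put no restriction on the weights. In particular, for a curved interface in $\R^2$, the number of parameters needed for accuracy $\epsilon$ has the exact order $\epsilon^{-4}$ with two layers and $\epsilon^{-2}$ with three.
\end{abstract}

\section{Introduction}

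A jump in the inflow data of a linear advection-reaction equation is carried through the domain along the streamlines. The resulting interface is expensive to resolve on a mesh. Cai, Chen, and Liu \cite{CCL} proposed instead to minimize the least-squares functional of \cite{DMMO} over ReLU neural networks, whose breaking hyper-planes can move to the interface. For a constant velocity field $\bbeta$ and a constant jump $\alpha_2-\alpha_1$ across a hyper-plane, their main result \cite[Theorem 3.3]{CCL} is the graph norm estimate
\begin{equation}\label{old}
\gn{u-u_N}\le C\Big(|\alpha_1-\alpha_2|\sqrt{\varepsilon}+\inf_v\gn{\hat u-v}\Big).
\end{equation}
Here $\varepsilon$ is the width of a transition layer and $\hat u$ is the continuous part of the solution. They also asserted that three layers are necessary and sufficient for a good approximation when the interface in $\R^2$ is not straight. Sufficiency was supported by a construction for polygonal interfaces, and necessity by experiments.

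Cai, Choi, and Liu extended (\ref{old}) to general interfaces by using $\lceil\log_2(d+1)\rceil+1$ layers \cite{CChL1}, and to non-constant jumps \cite{CChL2}. They also studied three-layer approximation of piece-wise constant functions \cite{CChL3}. To our knowledge, these works give neither the order of the graph norm error in terms of the network size nor a lower bound. Rates for piece-wise smooth functions are available in $L^p$ norms (see, e.g., \cite{PV,CPV}). They do not control the derivative along the streamlines, which is large when a thin transition layer is slightly misaligned. More recently, Zhang \cite{Zhang} treated linear transport with $H(\mathrm{div})$ neural classes and a weaker error norm. Cao, Li, and Li \cite{CLL} proved $L^1$ rates for conservation laws with an entropy loss and tanh networks as large as a space-time mesh.

The purpose of this paper is to replace (\ref{old}) by two-sided estimates in terms of the number $N$ of parameters. For a smooth velocity field and a piece-wise smooth solution with a smooth interface, we prove the following.
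\begin{center}
\begin{tabular}{|l|l|l|l|}\hline
Network & Interface & $\gn{u-u_N}$ & Matching lower bound\\ \hline
three-layer & arbitrary & $O(N^{-1/2})$, Theorem \ref{t:3up} & Theorem \ref{t:3low}\\
two-layer & arbitrary & $O(N^{-1/(2d)})$, Theorem \ref{t:2up} & Theorem \ref{t:2low}\\
two-layer & flat & $O(N^{-1})$, Theorem \ref{t:2up} & Remark \ref{r:flat}\\ \hline
\end{tabular}
\end{center}
In $\R^2$, the first two lower bounds hold for every such solution that has a nonzero jump at a point where the interface is curved and $\bbeta\ne0$. Thus two-layer networks do converge, but they need the square of the number of parameters that three-layer networks need. This is a precise form of the assertion in \cite{CCL}. In $\R^d$, under the curvature conditions of section 2, the square becomes the $d$-th power. The main difficulty is the two-layer lower bound, because neurons with huge weights may cancel. We obtain it from an uncertainty principle for measures with few atoms.

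The rest of the paper is arranged as follows. Section 2 states the problem and the assumptions. Section 3 describes the LSNN method and proves the three-layer estimate, whose sharpness is shown in section 4. Upper and lower bounds for two layers are proved in sections 5 and 6, respectively. Section 7 discusses the scope of the results.

Throughout, $\|\cdot\|_0$ is the $L^2(\Omega)$ norm, $\jb z=(1+|z|^2)^{1/2}$, and $\hat q(\xi)=\int q(t)e^{-i\xi\cdot t}dt$. When $\bx=(x,y)\in\R^{d-1}\times\R$, the Fourier transform in $y$ alone is denoted by $\cF_y$. Positive constants $c$ and $C$ may depend on the problem and on $u$, but never on the network.

\section{Problem Formulation}

Let $\Omega\subset\R^d$, $d\ge2$, be a bounded Lipschitz domain with outward unit normal $\bm n$. Let $\bbeta\in C^\infty(\R^d)^d$ and $\gamma\in C(\bar\Omega)$, and write $v_\bbeta=\bbeta\cdot\nabla v$. Consider
\begin{equation}\label{pde}
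u_\bbeta+\gamma u=f\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma_-=\{\bx\in\partial\Omega:\ \bbeta\cdot\bm n<0\}.
\end{equation}
With ${\bf f}=(f,g)$, the least-squares functional is
\[
\cL(v;{\bf f})=\|v_\bbeta+\gamma v-f\|_0^2+\|v-g\|_{-\bbeta}^2,\qquad \|v\|_{-\bbeta}^2=\int_{\Gamma_-}|\bbeta\cdot\bm n|\,v^2\,ds .
\]
We prove lower bounds in the first, and upper bounds in the second, of the norms
\[
\gn v=\big(\|v\|_0^2+\|v_\bbeta\|_0^2\big)^{1/2}\quad\text{and}\quad \|v\|_*=\big(\gn v^2+\|v\|_{-\bbeta}^2\big)^{1/2}.
\]
Let $\fm$ be the sum of the Lebesgue measure on $\Omega$ and the measure $|\bbeta\cdot\bm n|\,ds$ on $\Gamma_-$. The following assumptions are in force throughout.
\begin{itemize}
\item[(A1)] There are $u_0,J,\phi\in C^\infty(\R^d)$ such that
\[
u=u_0+J\,{\bf 1}_{\{\phi>0\}}\quad\text{in }\Omega\text{ and on }\Gamma_- .
\]
Moreover, $\nabla\phi\neq0$ on the interface $\cI=\{\bx\in\bar\Omega:\phi(\bx)=0\}$, and $|\phi_\bbeta|\le C|\phi|$ in $\Omega$.
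\item[(A2)] $\fm\{|\phi|\le\varepsilon\}\le C\varepsilon$ for all $\varepsilon>0$.
\item[(A3)] $\|u-v\|_0^2\le C\,\cL(u-v;{\bf 0})$ for every Lipschitz function $v$.
\end{itemize}
The last condition in (A1) expresses that the interface consists of streamlines, and it implies that $u_\bbeta$ is bounded. Given (A1), both (A2) and (A3) follow from the norm equivalence used in \cite{CCL}; for (A2), apply the trace inequality to $\max\{0,2-|\phi|/\varepsilon\}$. By Green's formula, (A3) holds if $\gamma-\frac12\nabla\cdot\bbeta\ge\gamma_0>0$.

The lower bounds require one point $\bx_0\in\cI\cap\Omega$ with $J(\bx_0)\ne0$ and $\bbeta(\bx_0)\neq0$ at which one of the following holds.
\begin{itemize}
\item[(C1)] The Gaussian curvature of $\cI$ at $\bx_0$ is nonzero.
\item[(C2)] $\bbeta^T(\nabla^2\phi)\bbeta\ne0$ at $\bx_0$, and near $\bx_0$ the field $\bbeta$ is parallel to a fixed two-dimensional plane.
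\end{itemize}

\begin{remark}\label{r:ex}
For $d=2$, each of (C1) and (C2) says that the curvature of $\cI$ at $\bx_0$ is nonzero. In every dimension, all five conditions hold for
\[
\Omega=(0,1)^d,\quad \bbeta=(-x_2,x_1,0,\dots,0)^T,\quad\gamma=f=0,\quad u=\operatorname{sign}(|\bx|^2-a^2),\quad 0<a<1 .
\]
Here (A3) follows by integration along the streamlines. For $d=2$ this is the test problem in \cite[section 5.5]{CCL}.
\end{remark}

\section{Least-Squares Neural Network Method}

Let $\sigma(t)=\max\{0,t\}$. An $L$-layer network with structure $d$-$n_1$-$\cdots$-$n_{L-1}$-$1$ is a function
\[
v=T^{(L)}\circ\sigma\circ T^{(L-1)}\circ\cdots\circ\sigma\circ T^{(1)},
\]
where $T^{(l)}:\R^{n_{l-1}}\to\R^{n_l}$ is affine, $n_0=d$, and $n_L=1$. It has $\sum_l n_l(n_{l-1}+1)$ parameters. In particular, a two-layer network with $n$ neurons has $(d+2)n+1$ parameters and can be written as
\begin{equation}\label{two}
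v(\bx)=c_0+\sum_{i=1}^nc_i\,\sigma(\bomega_i\cdot\bx-b_i),\qquad \bomega_i\in S^{d-1}.
\end{equation}
Let $\cM(N,L)$ be the set of $L$-layer networks with at most $N$ parameters; we always take $N\ge 3d+19$. A minimizer of $\cL$ in this set need not exist. We therefore call any $u_N\in\cM(N,L)$ satisfying
\begin{equation}\label{lsnn}
\cL(u_N;{\bf f})\le2\inf_{v\in\cM(N,L)}\cL(v;{\bf f})+N^{-2}
\end{equation}
an LSNN approximation. The first lemma is the C\'ea lemma of \cite{CCL} in this setting.

\begin{lemma}\label{l:cea}
Every LSNN approximation satisfies
\[
\gn{u-u_N}\le\|u-u_N\|_*\le C\Big(\inf_{v\in\cM(N,L)}\|u-v\|_*+N^{-1}\Big).
\]
\end{lemma}

\begin{proof}
By (A3) and the triangle inequality, $\cL(v;{\bf f})=\cL(u-v;{\bf0})$ is bounded above and below by constant multiples of $\|u-v\|_*^2$. Now use (\ref{lsnn}).
\end{proof}

Estimates like the next one are known (cf.\ \cite{SX}). We include a short proof.

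\begin{lemma}\label{l:smooth}
Let $F$ be smooth in a fixed neighborhood of $\bar\Omega$. For each $n\ge1$ there is a two-layer network $\tilde F$ with $n$ neurons such that $\|F-\tilde F\|_{W^{1,\infty}(\Omega)}\le Cn^{-1}\|F\|_{C^{2d+4}}$.
\end{lemma}

\begin{proof}
Assume $\|F\|_{C^{2d+4}}=1$. Cut off $F$ and expand it in a real Fourier series on a cube containing $\bar\Omega$. Then $F=\sum_{k\in\Z^d}F_k$ on $\Omega$, where $F_k$ depends only on $k\cdot\bx$ and $\|F_k\|_{C^2}\le C\jb k^{-2d-2}$. Put $t_k=cn\jb k^{-d-1}$, with $c$ such that $\sum_kt_k= n$. If $t_k<1$, discard $F_k$. Otherwise, replace its profile by the linear interpolant on $\lfloor t_k\rfloor$ equal subintervals, which takes $\lfloor t_k\rfloor$ neurons. In both cases the $W^{1,\infty}$ error is at most $C\|F_k\|_{C^2}/t_k\le Cn^{-1}\jb k^{-d-1}$. Summing over $k$ proves the lemma.
\end{proof}

We now compose a ramp, as in \cite{CCL}, with an approximate level set function, as in the $L^p$ constructions of \cite{PV,CPV}. A variable jump does not require a multiplication, because $\sigma(t)-\sigma(t-J)$ equals $0$ for $t\le-|J|$ and $J$ for $t\ge|J|$.

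\begin{lemma}\label{l:three}
For each $n\geq1$ there is a $d$-$3n$-$3$-$1$ network $v$ with $\|u-v\|_*\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:smooth} to $u_0$, $J$, and $\phi$, and set
\[
v=\tilde u_0+\sigma(n\tilde\phi)-\sigma(n\tilde\phi-\tilde J).
\]
Since $\tilde u_0=\sigma(\tilde u_0+C)-C$ on $\bar\Omega$, this function has the stated structure. Both $n(\tilde\phi-\phi)$ and $\tilde J$ are bounded uniformly in $n$. Hence, outside a layer $\{|\phi|\le C/n\}$, we have $v=\tilde u_0+\tilde J\,{\bf1}_{\{\phi>0\}}$, and there $|u-v|+|(u-v)_\bbeta|\le C/n$. Inside the layer, $|v|\le|\tilde u_0|+|\tilde J|\le C$ and, by (A1),
\[
|v_\bbeta|\le C+2n|\phi_\bbeta|+2n|(\tilde\phi-\phi)_\bbeta|\le C .
\]
The layer has $\fm$-measure at most $C/n$ by (A2). This proves the lemma.
\end{proof}

\begin{theorem}\label{t:3up}
For $L=3$ and every $d\ge2$, the LSNN approximation satisfies
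\[
\gn{u-u_N}\le C\,N^{-1/2}.
\]
\end{theorem}

\begin{proof}
The network in Lemma \ref{l:three} has $(3d+12)n+7$ parameters. Take the largest admissible $n$ and apply Lemma \ref{l:cea}.
\end{proof}

\section{Lower Bound for Networks of Any Depth}

This section shows that a network with a small error has a level set containing many points in convex position. The number of such points is limited by the following variant of the count of linear pieces along a line \cite{Tel}. An activation pattern specifies which neurons have a positive argument, and each of the finitely many patterns determines an affine function. We call $\tau\in\R$ \emph{regular} if none of these functions is identically $\tau$.

\begin{lemma}\label{l:convex}
Let $v$ be a network on $\R^2$ with hidden widths $n_1,\dots,n_{L-1}$, and let $\tau$ be regular. Suppose that $v=\tau$ at $m$ points that lie on the graph of a convex function, no three of them collinear. Then $m\le2\prod_{l=1}^{L-1}(2n_l+1)$.
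\end{lemma}

\begin{proof}
Order the points by their abscissae. Along the graph an affine function is convex or concave, so it switches between positive and nonpositive values at most twice. Consider a block of consecutive points that share the activation pattern of the first $l-1$ layers. On this block the arguments of the $l$-th layer are affine. Hence the block splits into at most $2n_l+1$ blocks that share the pattern of the first $l$ layers. We end with at most $\prod_l(2n_l+1)$ blocks. Since $\tau$ is regular, each contains at most two points.
\end{proof}

\begin{theorem}\label{t:3low}
Assume {\em(C2)}. Every network $v$ with structure $d$-$n_1$-$\cdots$-$n_{L-1}$-$1$ satisfies
\begin{equation}\label{deep}
\gn{u-v}\ge c\prod_{l=1}^{L-1}(2n_l+1)^{-1/2}.
\end{equation}
In particular, $cN^{-1/2}\le\gn{u-u_N}\le CN^{-1/2}$ for $L=3$.
\end{theorem}

\begin{proof}
Take orthonormal coordinates $(x,y,z)\in\R\times\R\times\R^{d-2}$ centered at $\bx_0$, with $\bbeta$ parallel to the $xy$-plane and $\bbeta(0)$ along the $x$-axis. Near the origin, the streamlines are graphs over $x$ in the planes $z=\text{const}$. Differentiating $\phi=0$ twice along the streamline $y(x)$ through the origin gives $\phi_{xx}+\phi_y\,y''=0$ there. By (C2), both $\phi_y$ and $y''$ are nonzero. We may therefore write the streamlines as $y=H(x,s,z)$, where $s=0$ corresponds to $\cI$ and $H(0,s,z)=H(0,0,z)+s$. After a reflection if necessary, there are $r,\kappa>0$ such that
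\[
H_{xx}\ge2\kappa\quad\text{and}\quad\tfrac12\le H_s\le2\quad\text{on }[-r,r]^d .
\]

Let $U$ and $V$ denote $u$ and $v$ in the coordinates $(x,s,z)$. We decrease $r$ and apply one fixed affine map to the values of $u$ and $v$. Since $J(\bx_0)\ne0$, we may then assume that $U\le-1$ on one side of $s=0$ and $U\ge2$ on the other. Let $\chi$ be the indicator function of the latter side. Put
\[
\varepsilon=\varepsilon(z)=\iint_{[-r,r]^2}\big(|U-V|^2+|U_x-V_x|^2\big)\,dx\,ds>0 .
\]
Then $\int\varepsilon(z)\,dz\le C\gn{u-v}^2$. So it suffices to prove $\varepsilon\ge c\prod_l(2n_l+1)^{-1}$ for each fixed $z$, and we may assume that $\varepsilon$ is small. We suppress $z$ from now on.

Let $W=\min\{1,\sigma(V)\}$. Where $W\neq\chi$ we have $|U-V|\ge1$, so this set has area at most $\varepsilon$. Off this set, $W_x=0$ almost everywhere. Since $|W_x|\le|V_x|\le C+|U_x-V_x|$, the Cauchy--Schwarz inequality gives
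\[
\iint\big(|W-\chi|+|W_x|\big)\,dx\,ds\le C\varepsilon .
\]
Hence there are $s_-<0<s_+$ such that $|W-\chi|<1/4$ on the whole segments $s=s_\pm$. Moreover, by the one-dimensional coarea formula, there is a $\tau\in(1/4,3/4)$, regular for $v(\cdot,\cdot,z)$, such that
\begin{equation}\label{ind}
\int_{-r}^r\#\{x\in[-r,r]:\ V(x,s)=\tau\}\,ds\le C\varepsilon .
\end{equation}
The set $\{V=\tau\}$ separates the bottom of $[-r,r]\times[s_-,s_+]$ from its top. In the $xy$-plane it is a finite union of segments. Therefore it contains a simple arc joining the left side to the right side. By (\ref{ind}) and the coarea formula again, the total variation of $s$ along this arc is at most $C\varepsilon$.

For an integer $m$, let $\ell=2r/m$ and $x_j=-r+j\ell$, $0\le j\le m$. Let $(x_j,s_j)$ be the first point of the arc with abscissa $x_j$. Then $\sum_j|s_{j+1}-s_j|\le C\varepsilon$. By the weak $(1,1)$ inequality for the discrete Hardy--Littlewood maximal function, there is a constant $C_1$ such that at least $m/2$ indices $j$ satisfy
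\[
|s_i-s_j|\le C_1\varepsilon\,|x_i-x_j|\quad\text{for all }i .
\]
Choose $m\ge c/\varepsilon$ with $\kappa\ell>2C_1\varepsilon$, and put $y_j=H(x_j,s_j)$. For each such $j$ and all $i\ne j$,
\[
y_i-y_j-H_x(x_j,s_j)(x_i-x_j)\ge\kappa(x_i-x_j)^2-2|s_i-s_j|>0 .
\]
Thus these points $(x_j,y_j)$ are the vertices of a strictly convex polygonal graph. Lemma \ref{l:convex} gives $m/2\le2\prod_l(2n_l+1)$, which proves (\ref{deep}). For $L=3$ we have $(2n_1+1)(2n_2+1)\le9n_1n_2\le9N$, and the last assertion follows with Theorem \ref{t:3up}.
\end{proof}

\section{Approximation by Two-Layer Neural Network}

We first decompose a smoothed solution into narrow ridge functions, in the spirit of ridgelets and curvelets \cite{Can,CD}. We then replace these by independent random splines, which is a form of the stratified sampling of \cite{Mak}. For an affine function $T$, define
\[
w(T)^2=\fm\{|T|\le1\}+\int_{\Omega\cap\{|T|\le1\}}T_\bbeta^2\,d\bx .
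\]
Then every Lipschitz function $q$ supported in $[-1,1]$ satisfies
\begin{equation}\label{ridge}
\|q\circ T\|_*\le\|q'\|_\infty\,w(T).
\end{equation}

\begin{lemma}\label{l:sample}
Let $F=\sum_\iota q_\iota\circ T_\iota$ on $\bar\Omega$, where each $T_\iota$ is a non-constant affine function and each $q_\iota\in C^2(\R)$ is supported in $[-1,1]$. Put $s_\iota=\|q_\iota''\|_\infty w(T_\iota)$, and assume that $\Sigma=\sum_\iota s_\iota^{2/3}<\infty$. Then for each $n\ge1$ there is a two-layer network $v$ with at most $15n$ neurons such that $\|F-v\|_*\le C\,\Sigma^{3/2}n^{-1}$.
\end{lemma}

\begin{proof}
By (\ref{ridge}) the series converges absolutely in $\|\cdot\|_*$. We may thus assume that it is finite and that all $s_\iota>0$.

Given a profile $q$, divide $[-1,1]$ into $k$ equal intervals. On each interval $I$ we have $q=\Pi q+\int_IG_I(\cdot,t)q''(t)\,dt$. Here $\Pi q$ is the linear interpolant, and the Green's function $G_I(\cdot,t)$ is a hat function with slopes bounded by one. Define
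\[
q^{[k]}=\Pi q+|I|\,q''(t_I)\,G_I(\cdot,t_I)\quad\text{on }I,
\]
with $t_I$ uniformly distributed in $I$. This linear spline is supported in $[-1,1]$ and has at most $2k+1$ knots. It satisfies $\mathbb E\,q^{[k]}=q$ and $\|(q^{[k]}-q)'\|_\infty\le4\|q''\|_\infty/k$.

Let $k_\iota=ns_\iota^{2/3}/\Sigma$. If $k_\iota\ge1$, put $\tilde q_\iota=q_\iota^{[\lceil k_\iota\rceil]}$. If $k_\iota<1$, put $\tilde q_\iota=q_\iota^{[1]}/k_\iota$ with probability $k_\iota$, and $\tilde q_\iota=0$ otherwise. In both cases $\tilde q_\iota$ has mean $q_\iota$, its expected number of knots is at most $5k_\iota$, and $\mathbb E\|(\tilde q_\iota-q_\iota)\circ T_\iota\|_*^2\le Cs_\iota^2/k_\iota^2$.

Make all choices independently and set $v=\sum_\iota\tilde q_\iota\circ T_\iota$. The expected number of neurons is at most $5n$. Since $\|\cdot\|_*$ comes from an inner product,
\[
\mathbb E\|F-v\|_*^2\le C\sum_\iota s_\iota^2/k_\iota^2=C\,\Sigma^3n^{-2}.
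\]
By Markov's inequality, with positive probability neither quantity exceeds three times its mean.
\end{proof}

\begin{lemma}\label{l:two}
For each $n\ge1$ there is a two-layer network $v$ with at most $Cn$ neurons such that $\|u-v\|_*\le Cn^{-1/(2d)}$. If $\phi$ is affine, the bound improves to $Cn^{-1}$.
\end{lemma}

\begin{proof}
By a partition of unity and Lemma \ref{l:smooth}, it suffices to approximate $J\,{\bf1}_{\{y>h(x)\}}$ in rotated coordinates $(x,y)\in\R^{d-1}\times\R$. Here $J$ and $h$ are smooth and compactly supported, and near $\supp J$ the function $y-h(x)$ is a smooth positive multiple of $\phi$. If $\phi$ is affine, we take $h=0$ and $\phi=cy$.

Fix a smooth function $S$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. For $\Lambda\ge1$, let $F=J\,S(\Lambda(y-h(x)))$. By (A1), the difference $J\,{\bf1}_{\{y>h\}}-F$ and its derivative along $\bbeta$ are bounded uniformly in $\Lambda$. They vanish outside $\{|\phi|\le C/\Lambda\}$, so (A2) gives
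\begin{equation}\label{smoothing}
\|J\,{\bf1}_{\{y>h\}}-F\|_*\le C\Lambda^{-1/2}.
\end{equation}
We have $\cF_yF=e^{-i\xi h(x)}A(x,\xi)$, where $A$ is the Fourier transform in $t$ of $J(x,h(x)+t)S(\Lambda t)$. For all $j,M\ge0$ and every multi-index $\nu$, the Leibniz rule gives
\[
\big\|\partial_t^{\,j+1+M}\big(t^j\,\partial_x^\nu[J(x,h(x)+t)]\,S(\Lambda t)\big)\big\|_{L^1(dt)}\le C\Lambda^M .
\]
Hence, uniformly in $\Lambda$,
\begin{equation}\label{symbol}
|\partial_x^\nu\partial_\xi^jA(x,\xi)|\le C|\xi|^{-1-j}(1+|\xi|/\Lambda)^{-M}\quad\text{for }|\xi|\ge1 .
\end{equation}

Take a smooth, even, dyadic partition $1=\varphi_0(\xi)+\sum_{\lambda=2,4,\dots}\varphi(\xi/\lambda)$ with $\supp\varphi\subset\{\frac12\le|\xi|\le2\}$. The part of $F$ that corresponds to $\varphi_0$ is smooth uniformly in $\Lambda$, and Lemma \ref{l:smooth} approximates it with error $C/n$. For each $\lambda$, let
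\[
\ell=\lambda^{-1/2}\ \text{ in general},\qquad \ell=1\ \text{ if $\phi$ is affine}.
\]
Let $\{\chi_Q(x)\}$ be the partition of unity formed by the translates of a fixed bump function, dilated by $\ell$, with centers $x_Q\in\ell\Z^{d-1}$. Only $O(\ell^{1-d})$ of the functions $p_{\lambda,Q}=\chi_Q(x)\varphi(\xi/\lambda)\cF_yF$ are nonzero.

Let $(-D,D)^{d-1}$ contain the projections of $\bar\Omega$ and $\supp J$, and put $\delta=\pi/(2D\lambda)$. Expand $p_{\lambda,Q}(\cdot,\xi)$ in a Fourier series on the centered cube of side $2\pi/(|\xi|\delta)\ge2D$, and invert $\cF_y$. On $\bar\Omega$ this gives
\[
\cF_y^{-1}p_{\lambda,Q}(x,y)=\sum_{a\in\delta\Z^{d-1}}\frac1{(2\pi)^d}\iint(|\xi|\delta)^{d-1}p_{\lambda,Q}(x',\xi)\,e^{i\xi(y-a\cdot x+a\cdot x')}\,dx'd\xi .
\]
Each term is a real ridge function. Substitute $x'=x_Q+\ell s$ and $\xi=\lambda\tau$, and put
\[
\alpha=\lambda\ell\,\big(a-\nabla h(x_Q)\big),\qquad T=\lambda\big(y-h(x_Q)-a\cdot(x-x_Q)\big).
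\]
The term becomes $\ell^{d-1}\iint B(s,\tau)e^{i\tau(T+\alpha\cdot s)}ds\,d\tau$, with $B$ supported in $\{|s|\le C,\ \frac12\le|\tau|\le2\}$. On this set, $\lambda\big(h(x_Q+\ell s)-h(x_Q)-\ell s\cdot\nabla h(x_Q)\big)$ and each of its derivatives are uniformly bounded. Together with (\ref{symbol}), this shows that each derivative of $B$ is $O((1+\lambda/\Lambda)^{-M})$. In the variables $(\tau s,\tau)$ the integral is a Fourier transform, so it decays rapidly in $(\alpha,T)$, together with its derivatives.

Finally, cut each term by a smooth partition of unity in $T$ subordinate to the intervals $(m-1,m+1)$, $m\in\Z$. We obtain ridge functions as in Lemma \ref{l:sample}, with $\iota=(\lambda,Q,a,m)$, $T_\iota=T-m$, and
\[
\|q_\iota''\|_\infty\le C\,\ell^{d-1}(1+\lambda/\Lambda)^{-M}\jb\alpha^{-M}\jb m^{-M},
\]
where $M$ is fixed and as large as we wish. For given $\lambda$ and $Q$, the vector $\alpha$ runs through a shifted lattice of spacing $\pi\ell/(2D)$.

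In the general case, $w(T_\iota)^2\le C(1+|\nabla T_\iota|)\le C\lambda\jb\alpha$. The sums over $Q$ and over $a$ each contribute a factor $C\ell^{1-d}$, so
\[
\Sigma\le C\sum_\lambda\ell^{2(1-d)}\big(\lambda^{1/2}\ell^{d-1}\big)^{2/3}(1+\lambda/\Lambda)^{-2M/3}\le C\Lambda^{(2d-1)/3}.
\]
By (\ref{smoothing}) and Lemma \ref{l:sample}, the total error is at most $C(\Lambda^{-1/2}+\Lambda^{d-1/2}n^{-1})$. Take $\Lambda=n^{1/d}$.

If $\phi$ is affine, then $\alpha=\lambda a$, and $\lambda|y|\le C\jb\alpha\jb m$ on $\bar\Omega\cap\{|T_\iota|\le1\}$. By (A1), the last component of $\bbeta$ is $O(|y|)$, so $|(T_\iota)_\bbeta|\le C\jb\alpha\jb m$ on this set. Now (A2) gives $w(T_\iota)^2\le C\lambda^{-1}\jb\alpha^3\jb m^3$. Hence $\Sigma\le C\sum_\lambda\lambda^{-1/3}\le C$, and we take $\Lambda=n^2$. This completes the proof.
\end{proof}

\begin{theorem}\label{t:2up}
For $L=2$, the LSNN approximation satisfies
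\[
\gn{u-u_N}\le C\,N^{-1/(2d)}.
\]
If $\phi$ is affine, then $\gn{u-u_N}\le C\,N^{-1}$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{l:cea} and \ref{l:two}, with $n$ proportional to $N$.
\end{proof}

\begin{remark}\label{r:flat}
The rate $N^{-1}$ cannot be improved in general. Let $\Omega=(0,1)^d$, $\bbeta=(1,0,\dots,0)^T$, and $u=x_1^2+{\bf1}_{\{x_2>1/2\}}$. On each streamline, $u_\bbeta=2x_1$, while the derivative of (\ref{two}) is a step function with at most $n+1$ steps. Hence $\gn{u-v}\ge c/n$.
\end{remark}

\section{Lower Bound for Two-Layer Neural Network}

Following \cite{OWSS}, we regard the network (\ref{two}) as a measure with $n$ atoms on the space of hyper-planes. Indeed, $\Delta v=\sum_ic_i\delta_{P_i}$, where $\delta_{P_i}$ is the surface measure on $P_i=\{\bomega_i\cdot\bx=b_i\}$. To produce a curved jump, this measure must be large in many directions. To have a small residual away from the interface, its Fourier transform must be small in a cone. We show that few atoms cannot do both, starting from an elementary inequality.

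\begin{lemma}\label{l:exp}
Let $S(\nu)=\sum_{j=1}^kz_je^{-i\nu t_j}$ with $z_j\in\mathbb C$ and $t_j\in\R$. For every $s\ge1$,
\[
|S(0)|^2\le C_s\sum_{\nu\in\Z\setminus\{0\}}\min\{1,k/|\nu|\}^{2s}\,|S(\nu)|^2 .
\]
\end{lemma}

\begin{proof}
Fix $\rho\in C_c^\infty(-1,1)$ with integral one. Let $q$ be the $2\pi$-periodization of $2\pi k\sum_jz_j\rho(k(t-t_j))$. Its Fourier coefficients are $\hat\rho(\nu/k)S(\nu)$, and it vanishes on more than half of a period. By Parseval's identity,
\[
\frac12|S(0)|^2\le\frac1{2\pi}\int_0^{2\pi}|q-S(0)|^2dt=\sum_{\nu\ne0}|\hat\rho(\nu/k)S(\nu)|^2 .
\]
The lemma follows from the rapid decay of $\hat\rho$.
\end{proof}

The weights $c_i$ cannot be bounded in terms of $v$. The next lemma shows that their smooth averages can. Denote by $B_r$ the ball of radius $r$ about the origin of $\R^d$.

\begin{lemma}\label{l:weights}
There is an integer $k_0=k_0(d)$ with the following property. Let $\psi\in C^\infty(S^{d-1}\times\R)$ satisfy $\psi(-\bomega,-b)=\psi(\bomega,b)$ and vanish for $|b|\ge1/2$. Then every network {\em(\ref{two})} satisfies
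\[
\Big|\sum_{i=1}^nc_i\,\psi(\bomega_i,b_i)\Big|\le C\,n^{k_0}\,\|\psi\|_{C^{k_0}}\,\|v\|_{L^2(B_1)}.
\]
\end{lemma}

\begin{proof}
Let $p=2d+7$. For $m\in\Z$, define $q_m(\cos\vartheta)=\sin^p\vartheta\cos m\vartheta$ for $0\le\vartheta\le\pi$, and $q_m=0$ outside $[-1,1]$. Thus $q_m(b)$ is $(1-b^2)_+^{p/2}$ times a Chebyshev polynomial, and Markov's inequality for polynomials gives $\|q_m\|_{C^{d+3}(\R)}\le C\jb m^p$. Let $Y$ be a homogeneous harmonic polynomial of degree $l$ with unit norm in $L^2(S^{d-1})$, and put
\[
S(m)=\sum_ic_i\,Y(\bomega_i)\,q_m(b_i)\qquad\text{for }m\equiv l\pmod 2 .
\]

Suppose first that $|m|>l+p$. Since $p$ is odd, $q_m$ is then orthogonal to all polynomials of degree less than $l$. This is the classical moment condition for the Radon transform. By parity, $\hat q_m(\tau)=\tau^lG(\tau^2)$ with $G$ entire. Define $\Psi$ by $\hat\Psi(\Xi)=Y(\Xi)G(\Xi\cdot\Xi)$. For complex $\Xi$ we have $|\mathrm{Im}\sqrt{\Xi\cdot\Xi}|\le|\mathrm{Im}\,\Xi|$, so $\Psi$ is supported in $\bar B_1$ by the Paley--Wiener--Schwartz theorem. Moreover, $\hat\Psi(\tau\bomega)=Y(\bomega)\hat q_m(\tau)$. Hence $\|\Psi\|_{C^2}\le C\|q_m\|_{C^{d+3}}$, and the integral of $\Psi$ over $\{\bomega\cdot\bx=b\}$ equals $Y(\bomega)q_m(b)$. Therefore
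\[
|S(m)|=\Big|\int v\,\Delta\Psi\,d\bx\Big|\le C\jb m^p\|v\|_{L^2(B_1)}.
\]

For arbitrary $m\equiv l\pmod 2$, the function $\nu\mapsto S\big(m+2\nu(|m|+l+p)\big)$ is an exponential sum with at most $2n$ terms. The last bound applies to it at every $\nu\ne0$. Lemma \ref{l:exp} with $s=p+1$ gives
\begin{equation}\label{Sm}
|S(m)|\le C\,n^{p+1}(|m|+l+p)^p\,\|v\|_{L^2(B_1)}.
\end{equation}
Now expand $\psi(\bomega,\cos\vartheta)/\sin^p\vartheta$, which is smooth and vanishes near $\vartheta=0,\pi$, in the functions $Y(\bomega)\cos m\vartheta$. By the symmetry of $\psi$, only terms with $m\equiv l\pmod2$ occur. For even $k_0$, the coefficients are at most $C\|\psi\|_{C^{k_0}}(1+l+|m|)^{-k_0}$. Taking $k_0$ large and summing (\ref{Sm}) proves the lemma.
\end{proof}

Next is the uncertainty principle. Its exponent $2/3$ is the same as in Lemma \ref{l:sample}. Write ${\bf p}=(a,t)\in\R^{d-1}\times\R$, and let $\Xi=(\zeta,\xi)$ be the dual variable.

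\begin{lemma}\label{l:unc}
Let $G=\{x\in\R^{d-1}:|x-x_*|<r\}$, and let $K$ be a Schwartz function on $\R^{d-1}$. For a measure $\mu$ on $\R^d$ consisting of at most $n$ atoms, put
\[
V(z)=\int K(a-z)\,e^{-it}\,d\mu(a,t)\quad\text{and}\quad\cE^2=\int_{|\xi|\ge1}\int_G|\hat\mu(\xi x,\xi)|^2\,\xi^{-2}\,dx\,d\xi .
\]
Then, with $C$ depending only on $d$, $G$, and $K$,
\[
\Big(\int_{\R^{d-1}}|V(z)|^{2/3}dz\Big)^{3/2}\le C\,n\,\cE .
\]
\end{lemma}

\begin{proof}
Take $\vartheta\in C_c^\infty((-1,1)^{d-1})$ with $\vartheta\ge0$ and $\sum_{j\in\Z^{d-1}}\vartheta(\cdot-j)=1$. Let $\mu_j=\vartheta(a-j)\mu$, and let $k_j$ be its number of atoms. Then $\sum_jk_j\le2^{d-1}n$. Define
\[
F_j=\sup_\Xi\,\jb\Xi^{-1}|\hat\mu_j(\Xi)|\quad\text{and}\quad F^*(z)=\sum_j\jb{z-j}^{-2d}F_j .
\]
All $F_j$ are finite, and only finitely many are nonzero. By the subadditivity of $t\mapsto t^{2/3}$,
\begin{equation}\label{conv}
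\sum_jF^*(j)^{2/3}+\int F^*(z)^{2/3}dz\le C\sum_jF_j^{2/3}<\infty .
\end{equation}
For a Schwartz function $K_1$, let $[K_1]=\max_{|\nu|\le d+1}\sup_a\jb a^{2d}|\partial^\nu K_1(a)|$. We claim that
\begin{equation}\label{window}
\Big|\int K_1(a-z)\,e^{-i\Xi\cdot{\bf p}}\,d\mu\Big|\le C\,[K_1]\,\jb\Xi\,F^*(z).
\end{equation}
Indeed, in the integral against $\mu_j$ we may multiply $K_1(\cdot-z)$ by the translate by $j$ of a fixed cutoff function. The Fourier transform of the product is bounded by $C[K_1]\jb{z-j}^{-2d}\jb s^{-d-1}$. Also, $|\hat\mu_j(\zeta-s,\xi)|\le2\jb s\jb\Xi F_j$. Integrating over $s\in\R^{d-1}$ and summing over $j$ gives (\ref{window}). In particular $|V|\le CF^*$, so by (\ref{conv}) it remains to prove that
\begin{equation}\label{goal}
\sum_jF_j^{2/3}\le C(n\cE)^{2/3}.
\end{equation}

Take $\rho\in C_c^\infty(G)$ with $0\le\rho\le1$ and $\rho=1$ for $|x-x_*|\le r/2$. For $|\xi|\ge1$, split $\hat\mu_j=\Phi_j+\Theta_j$, where
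\[
\Phi_j(\zeta,\xi)=(2\pi)^{1-d}\int\hat\vartheta(s)\,e^{-is\cdot j}\,\rho\Big(\frac{\zeta-s}{\xi}\Big)\hat\mu(\zeta-s,\xi)\,ds
\]
and $\Theta_j$ is the same integral with $1-\rho$ in place of $\rho$. Plancherel's theorem in $\zeta$, the bound $\sum_j\vartheta(\cdot-j)^2\le1$, and the substitution $\zeta=\xi x$ give
\begin{equation}\label{ej}
\sum_je_j^2\le\cE^2,\quad\text{where}\quad e_j^2=\int_{|\xi|\ge1}\int|\Phi_j|^2\,|\xi|^{-d-1}\,d\zeta\,d\xi .
\end{equation}
The term $\Theta_j$ is the integral in (\ref{window}) with $z=j$ and $\hat K_1(s)=\hat\vartheta(s)\big(1-\rho((\zeta-s)/\xi)\big)$. If $|\zeta/\xi-x_*|\le r/4$, then $\hat K_1$ vanishes for $|s|\le r|\xi|/4$, and hence $[K_1]\le C|\xi|^{-3}$. Thus
\begin{equation}\label{leak}
|\Theta_j(\zeta,\xi)|\le C\,\xi^{-2}F^*(j)\quad\text{if }|\xi|\ge1\text{ and }|\zeta/\xi-x_*|\le r/4 .
\end{equation}

Let $D\subset\R^d$ be a ball with center $(x_*,1)$ and radius $r_0$. Choose $r_0$ so small that the concentric ball $D'$ of radius $2r_0$ lies in $\{|\zeta/\xi-x_*|\le r/4,\ \frac12\le\xi\le2\}$. Fix $\Xi$, let $R\ge\max\{2,1/r_0\}$, and put $T=R\jb\Xi$. For $Z\in D$ and every integer $\nu\ne0$, the point $\Xi+\nu TZ$ lies in $\nu TD'$, where (\ref{leak}) applies. Apply Lemma \ref{l:exp} with $s=1$ to $\nu\mapsto\hat\mu_j(\Xi+\nu TZ)$, and average over $Z\in D$. This gives
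\[
|\hat\mu_j(\Xi)|^2\le Ck_j^2\sum_{\nu\ne0}\frac1{\nu^2(|\nu|T)^d}\int_{\nu TD'}|\Phi_j|^2\,d\zeta\,d\xi+CT^{-4}F^*(j)^2 .
\]
A point with last coordinate $\xi$ belongs to $\nu TD'$ for at most $2|\xi|/T$ values of $\nu$, and these satisfy $|\nu|\ge|\xi|/(2T)$. Hence the sum over $\nu$ is at most $CTe_j^2$. Dividing by $\jb\Xi^2$ and taking the supremum over $\Xi$, we obtain
\[
F_j\le CR^{1/2}k_je_j+CR^{-2}F^*(j),
\]
with $C$ independent of $R$. Raise this inequality to the power $2/3$ and sum over $j$. By (\ref{conv}), the last term is absorbed by the left side once $R$ is a sufficiently large constant. H\"older's inequality then yields
\[
\sum_jF_j^{2/3}\le C\sum_j(k_je_j)^{2/3}\le C\Big(\sum_jk_j\Big)^{2/3}\Big(\sum_je_j^2\Big)^{1/3}.
\]
Together with (\ref{ej}), this proves (\ref{goal}) and, hence, the lemma.
\end{proof}

To connect Lemma \ref{l:unc} with the graph norm, we use three standard facts on pseudo-differential operators with symbols in $S^m_{1,0}$ \cite[section 18.1]{Hor}. The microsupport of an operator is the complement of the largest open conic set on which its symbol decays rapidly.
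\begin{itemize}
\item[(P1)] The kernel is smooth and rapidly decreasing away from the diagonal. Operators of order zero are bounded on $L^2$.
\item[(P2)] $Aw$ is smooth if the microsupport of $A$ does not meet the wave front set of $w$.
\item[(P3)] Let $A$ have order $m_1+m_2$ and a kernel compactly supported in $B_1\times B_1$. Let $D_1$ and $D_2$ be differential operators of orders $m_1$ and $m_2$ that are elliptic on its microsupport. Then $A=D_1A_1D_2+A_2$, where $A_1$ has order zero, $A_2$ has a smooth kernel, and both kernels are compactly supported in $B_1\times B_1$.
\end{itemize}

\begin{theorem}\label{t:2low}
Assume {\em(C1)}. Every two-layer network $v$ with $n\ge1$ neurons satisfies
\[
\gn{u-v}\ge c\,n^{-1/(2d)}.
\]
In particular, $cN^{-1/(2d)}\le\gn{u-u_N}\le CN^{-1/(2d)}$ for $L=2$.
\end{theorem}

\begin{proof}
Put $e=u-v$, $\eta=\gn e$, and $\Lambda=n^{1/d}$. By adding neurons with zero weights, we may assume that $n$ is large. We may also assume that $\eta^2\Lambda\le c_*$ for a small constant $c_*$, since otherwise there is nothing to prove. In particular, $\|v\|_0\le C$.

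\emph{Step 1: geometry.} After a rigid motion and a dilation, we have $\bx_0=0$ and $\bar B_1\subset\Omega$, and in $B_1$ the set $\{\phi>0\}$ is $\{y>h(x)\}$. Here $h(0)=0$, $\nabla h(0)=0$, and $\det\nabla^2h(0)\ne0$. Write $\bbeta=(\bbeta',\beta_d)$. Since $\bbeta$ is tangent to $\cI$,
\[
\beta_d(x,0)=\bbeta'(0)\cdot\nabla^2h(0)\,x+O(|x|^2),\qquad\bbeta'(0)\ne0 .
\]
Hence there is an $x_*$ with $|x_*|<1/8$, $h(x_*)\ne0$, and $\beta_d(x_*,0)\ne0$. Choose $r\le1/16$ and then $\delta\le r/2$ so small that
\begin{equation}\label{box}
y\ne h(x)\ \text{ and }\ \bbeta(x,y)\cdot(-a,1)\ne0\qquad\text{for }|x-x_*|\le2r,\ |y|\le2r,\ |a|\le\delta .
\end{equation}

\emph{Step 2: localization of the network.} Let $\theta$ be a smooth function on the space of hyper-planes that equals $1$ near $\{y=0\}$. We require its support to consist of hyper-planes $y=a\cdot x+t$ with $|a|,|t|\le\delta$. Whenever $\theta(P_i)\ne0$, write $P_i$ as $y=a_i\cdot x+t_i$, and set
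\[
\mu=\sum_ic_i\,\theta(P_i)\,\jb{a_i}\,\delta_{(a_i,t_i)},\quad\text{so that}\quad\cF_y\Big(\sum_ic_i\,\theta(P_i)\,\delta_{P_i}\Big)(x,\xi)=\hat\mu(\xi x,\xi).
\]
Fix $\chi\in C_c^\infty(B_{1/2})$ with $\chi=1$ on $B_{2/5}$. Fix also a smooth function $\varrho$ that vanishes near $0$ and equals $1$ on $[1,\infty)$. Denote by $P(\bx,\Xi)$ the hyper-plane through $\bx$ normal to $\Xi$. For $\kappa\in C_c^\infty(\{|x|<1/4\})$, define
\[
s(\bx,\Xi)=\kappa(x)\,\theta\big(P(\bx,\Xi)\big)\,\varrho(|\Xi|)\quad\text{and}\quad Aw=s(\bx,D)(\chi w).
\]
The symbol $s$ has order zero. On its support, $x\in\supp\kappa$, $|y|\le r$, and $\Xi$ is parallel to some $(-a,1)$ with $|a|\le\delta$. In particular, $\bx\in B_{1/3}$ there.

For $P=\{\bomega\cdot\bx=b\}$ we have $\delta_P=(2\pi)^{-1}\int e^{i\tau(\bomega\cdot\bx-b)}d\tau$, and therefore
\[
s(\bx,D)\delta_P=\kappa(x)\,\theta(P)\,\delta_P+\frac{\kappa(x)\,\theta(P(\bx,\bomega))}{2\pi}\int\big(\varrho(|\tau|)-1\big)e^{i\tau(\bomega\cdot\bx-b)}\,d\tau .
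\]
By (P1), the operator $s(\bx,D)(1-\chi)$ has a smooth, rapidly decreasing kernel. Hence $\psi(\bx,P)=A\delta_P-\kappa\,\theta(P)\delta_P$ is a smooth function of $(\bx,P)$. It vanishes unless $\bx\in B_{1/3}$ and $|b|<1/2$. Applying Lemma \ref{l:weights} to the $\bx$-derivatives of $\psi$, we see that $\sum_ic_i\psi(\cdot,P_i)$ is $O(n^{k_0})$ in each $C^m$ norm. Its Fourier transform in $y$ is thus $O(n^{k_0}|\xi|^{-dk_0-1})$. Since $\Delta v=\sum_ic_i\delta_{P_i}$, we conclude that
\begin{equation}\label{transfer}
\kappa(x)\,\hat\mu(\xi x,\xi)=\cF_y(A\Delta u)-\cF_y(A\Delta e)+O(|\xi|^{-1})\qquad\text{for }|\xi|\ge\Lambda .
\end{equation}
We use this identity with two choices of $\kappa$. The measure $\mu$ is the same for both.

\emph{Step 3: away from the interface.} Let $\kappa=1$ on $G=\{|x-x_*|<r\}$ and $\supp\kappa\subset\{|x-x_*|<2r\}$. By (\ref{box}) and (P2), $A\Delta u\in C_c^\infty$. By (\ref{box}) and (P3),
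\[
A\Delta e=(1+\partial_y)A_1e_\bbeta+A_2e,\qquad\|A_1e_\bbeta\|_0+\|A_2e\|_0\le C\eta .
\]
Plancherel's theorem and (\ref{transfer}) give
\begin{equation}\label{far}
\int_{|\xi|\ge\Lambda}\int_G|\hat\mu(\xi x,\xi)|^2\,\xi^{-2}\,dx\,d\xi\le C\big(\eta^2+\Lambda^{-3}\big).
\end{equation}

\emph{Step 4: at the interface.} Now let $\kappa(0)=1$, with $\kappa$ supported in a small ball about $0$. We choose the ball so that $\nabla h$ is a diffeomorphism on it, the points $(x,h(x))$ over it lie in $B_{1/3}$, and $\theta=1$ near the tangent hyper-planes at these points. The wave front set of $u$ lies in the conormal bundle of $\cI$. By (P2), applied to $s(\bx,D)-\kappa$, we have $A\Delta u-\kappa\Delta(\chi u)\in C_c^\infty$. Integration by parts in $y$ gives
\[
\cF_y(\chi u)=e^{-i\xi h(x)}\big((i\xi)^{-1}J(x,h(x))+O(\xi^{-2})\big)
\]
on $\supp\kappa$, with the same bound for the $x$-derivatives of the remainder. Applying $\Delta_x-\xi^2$, we get
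\[
\cF_y(A\Delta u)=\xi\,j(x)\,e^{-i\xi h(x)}+O(1),\qquad j(x)=i\,\kappa(x)\big(1+|\nabla h(x)|^2\big)J(x,h(x)).
\]
Note that $j(0)\neq0$. By (P3) with $D_1=1-\partial_y^2$ and $D_2=1$, the function $\jb\xi^{-2}\cF_y(A\Delta e)$ has $L^2$ norm at most $C\eta$. Hence there is a $\lambda\in[\Lambda,2\Lambda]$ with $\|\cF_y(A\Delta e)(\cdot,\lambda)\|_{L^2}\le C\lambda^{3/2}\eta$. At this frequency, (\ref{transfer}) reads
\begin{equation}\label{near}
\kappa(x)\,\hat\mu(\lambda x,\lambda)=\lambda\big(j(x)e^{-i\lambda h(x)}+E(x)\big),\qquad\|E\|_{L^2}^2\le C\big(c_*+\lambda^{-2}\big).
\end{equation}

Define
\[
V(z)=\int\kappa(x)\,\hat\mu(\lambda x,\lambda)\,e^{iz\cdot x}dx=\int\hat\kappa(\lambda a-z)\,e^{-i\lambda t}\,d\mu(a,t).
\]
For $|z|\le c_1\lambda$ with $c_1$ small, the phase $z\cdot x/\lambda-h(x)$ has exactly one critical point in $\supp\kappa$. This point is non-degenerate and close to $0$. By the method of stationary phase, for large $\lambda$ we have
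\[
\Big|\int j(x)\,e^{i(z\cdot x-\lambda h(x))}dx\Big|\ge2c_2\,\lambda^{-(d-1)/2}\qquad\text{for all }|z|\le c_1\lambda .
\]
By Plancherel's theorem, the set where $|\hat E(-z)|>c_2\lambda^{-(d-1)/2}$ has measure at most $C\lambda^{d-1}\|E\|_{L^2}^2$. If $c_*$ is small and $n$ is large, this is less than half the measure of $\{|z|\le c_1\lambda\}$. Thus (\ref{near}) shows that $|V|\ge c_2\lambda^{(3-d)/2}$ on a set of measure at least $c\lambda^{d-1}$. Consequently,
\begin{equation}\label{big}
\Big(\int|V|^{2/3}dz\Big)^{3/2}\ge c\,\lambda^{(3-d)/2}\lambda^{3(d-1)/2}=c\,\lambda^d\ge c\,n .
\end{equation}

\emph{Step 5: conclusion.} Apply Lemma \ref{l:unc} with $K=\hat\kappa$ to the image of $\mu$ under ${\bf p}\mapsto\lambda{\bf p}$. By (\ref{far}), this measure satisfies $\cE^2\le C\lambda(\eta^2+\Lambda^{-3})$. Comparing with (\ref{big}), we obtain
\[
c\,n\le C\,n\,\big(\Lambda^{1/2}\eta+\Lambda^{-1}\big).
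\]
For large $n$, this gives $\eta\ge c\Lambda^{-1/2}=cn^{-1/(2d)}$. The last assertion follows with Theorem \ref{t:2up}.
\end{proof}

\section{Discussions and Conclusions}

We determined the order of convergence of the LSNN method with two and three layers. For the rotating flow of Remark \ref{r:ex}, the number of parameters needed for accuracy $\epsilon$ has the exact order $\epsilon^{-2d}$ with two layers and $\epsilon^{-2}$ with three. Three neurons in the second hidden layer are enough for this gain. Since $\cL(v;{\bf f})^{1/2}$ is equivalent to $\|u-v\|_*$, the same orders hold for the square root of the minimal loss. Hence the slow convergence of two-layer networks at a curved interface cannot be cured by better training.

The results concern the exact functional and its near-minimizers; errors of numerical integration and of iterative solvers are not studied here. The solution is assumed to be piece-wise $C^\infty$, and we have not sought the minimal smoothness. The constants depend on $d$.

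For $d\ge3$, the three-layer lower bound is proved only for locally planar flows, which is enough to show that the exponent in Theorem \ref{t:3up} is optimal in every dimension. We leave open its extension to other flows, the exact two-layer rate for non-flat interfaces whose Gaussian curvature vanishes identically, and the sharpness of (\ref{deep}) for $L\ge4$.

\end{document}
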